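# Learning with the Exact Wasserstein Loss: Hilbert Embeddings, Optimal Rates and the Role of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for structured prediction have statistical guarantees when the loss is an inner product of two bounded feature maps. Luise, Rudi, Pontil and Ciliberto derived this property for Sinkhorn distances from their smoothness, and asked whether the Wasserstein distance fits the same framework. We answer this question. On histograms with $n$ bins, the exact Wasserstein loss has such a representation for every cost, and the worst-case constant is $n!$ up to a factor $C^n$. The kernel estimator is therefore universally consistent. Under a standard source condition it attains the worst-case minimax risk, which for large sample size $\ell$ is $\sqrt{n!}\,\ell^{-1/4}$ up to $C^n$. We also embed all sharp Sinkhorn distances with a constant independent of the regularization. For distributions on a compact geodesic space we find a dichotomy: $\mathrm W_1$ has a representation exactly when the space is a tree, and otherwise no estimator has a worst-case rate better than a power of $1/\log\ell$. The same obstruction holds for the quadratic cost in dimension two and higher.

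## 1 Introduction

The Wasserstein distance is a natural loss when the outputs of a learning problem are probability distributions [8]. In practice it is usually replaced by an entropic approximation [5]. Luise et al. [12] proved that these approximations are smooth in the interior of the simplex. They deduced that, away from the boundary, they are *structure encoding loss functions* (SELF), so that the kernel estimator of [3] is consistent and has explicit rates.

Those guarantees concern the approximate loss, and their constants depend on the regularization and on the distance to the boundary. Whether the Wasserstein distance itself can be treated in this framework was left open in [12, Sec. 5].

We make three contributions. First, we prove that the Wasserstein loss on histograms is SELF and determine the growth of the best constant. We also find a regularity property of Sinkhorn distances that persists as the regularization vanishes. It makes the guarantees uniform in the regularization and valid on the whole simplex.

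Second, we determine the minimax risk of learning with this loss, including its dependence on the number of bins. The lower bound holds for every estimator and every output embedding.

Third, we characterize the geodesic ground spaces on which the guarantees survive without binning. They are precisely the trees.

## 2 Background: Optimal Transport and Loss Embeddings

Throughout, $C,c$ denote positive constants, absolute unless stated otherwise.

**Wasserstein and Sinkhorn Distances.** Let $\Delta_n$ be the probability simplex in $\mathbb R^n$, with $n\ge2$, and let $M\in[0,1]^{n\times n}$ be a cost matrix. Write $\Pi(a,b)$ for the couplings of $a,b\in\Delta_n$ and $\mathrm{Ent}$ for Shannon entropy. Following [12], set
$$
\mathrm W(a,b)=\min_{T\in\Pi(a,b)}\langle T,M\rangle,\qquad
\widetilde{\mathrm S}_\lambda(a,b)=\min_{T\in\Pi(a,b)}\langle T,M\rangle-\frac{1+\mathrm{Ent}(T)}{\lambda}.
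$$
The *sharp* Sinkhorn distance is $\mathrm S_\lambda(a,b)=\langle T_\lambda,M\rangle$, where $T_\lambda$ solves the second problem. All three functions are continuous on $\Delta_n\times\Delta_n$, and $0\le \mathrm S_\lambda-\mathrm W\le 2\lambda^{-1}\log n$. We put $\mathrm S_\infty=\mathrm W$.

For a compact metric space $X$, we write $\mathcal P(X)$ for its probability measures and $\mathrm W_1,\mathrm W_2$ for the usual Wasserstein distances.

Two squared Euclidean costs will serve as examples. The *polygon cost* has bins at the vertices of a regular $n$-gon of radius $1/2$. The *pixel cost* has bins on a $\sqrt n\times\sqrt n$ grid of spacing $1/(2\sqrt n)$.

**Definition 1.** An *embedding* of a compact metric space $\mathcal Y$ is a continuous map $\phi$ into the unit ball of a separable Hilbert space $\mathcal H$. It *encodes* a loss $\mathcal S$ *with constant* $\Gamma$ if
$$
\mathcal S(z,y)=\langle\psi(z),\phi(y)\rangle\qquad(z,y\in\mathcal Y)
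$$
for a continuous $\psi$ with $\sup\|\psi\|\le\Gamma$. We write $\Gamma(\mathcal S)$ for the infimum of these constants over all embeddings.

The condition $\Gamma(\mathcal S)<\infty$ is equivalent to the SELF condition of [3, 12], namely $\mathcal S(z,y)=\langle\Psi(z),V\Psi(y)\rangle$ with $\Psi$ continuous and $V$ bounded and linear. Indeed, one can take $\Psi=(\psi,\phi)$ and $V(p,q)=(q,0)$. The two-map formulation comes from [4].

## 3 Motivation: The Limits of Smoothness

The argument of [12] places the loss in a Sobolev space of order $(n+1)/2$. A piecewise affine function with a kink belongs to no such space, so the argument cannot pass to the limit $\lambda\to\infty$. A kink alone, however, does not prevent an embedding.

**Example 1 (Path and cycle).** Let $A_e,B_e$ be the cumulative sums of $a,b$. For the graph distance on a path and on a cycle we have, respectively (see [2]),
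$$
\mathrm W_1(a,b)=\sum_e|A_e-B_e|,\qquad \mathrm W_1(a,b)=\min_\theta\sum_e|A_e-B_e-\theta|.
$$
The first is a squared Hilbert distance, since $|s-t|=\|1_{[0,s]}-1_{[0,t]}\|_{L^2}^2$. Such losses are SELF, because
$$
\|p-q\|^2=\big\langle(\|p\|^2,1,-2p),\,(1,\|q\|^2,q)\big\rangle. \tag{1}
$$
On the cycle the optimal $\theta$ is a median, and a partial derivative of $\mathrm W_1$ is a majority vote among $n-1$ comparisons. We will see that this interaction makes the constant factorial.

## 4 Embedding Properties of Wasserstein and Sinkhorn Distances

**Theorem 2 (The Wasserstein loss is SELF).** *For every cost matrix, $\Gamma(\mathrm W)\le(Cn)^n$. For the polygon cost with even $n\ge6$, $\Gamma(\mathrm W)\ge(cn)^n$. For the pixel cost and large $n$, $\Gamma(\mathrm W)\ge n^{cn}$.*

*Sketch of the proof.* The gradient of $\mathrm W(a,\cdot)$ is constant on at most $4^n$ polytopes whose edge directions do not depend on $a$. Its Fourier transform therefore has an envelope, independent of $a$, that misses integrability only by logarithms. Integrating the gradient supplies the missing decay. For the lower bound, we test the loss against a product of discrete Hilbert transform kernels. Complete proofs of all results are in the supplementary material. ∎

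**The gradient of the sharp Sinkhorn distance.** For finite $\lambda$ there are no polytopes. We use instead a combinatorial form of the gradient computed in [12].

Identify $b$ with its first $d=n-1$ coordinates. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$, and put $\mathbf e_n=0$. Consider the multigraph on $\{1,\dots,n\}$ with one edge $e=(i;j,k)$ joining $j<k$ for each row $i$. Set
$$
c_e=\frac{(T_\lambda)_{ij}(T_\lambda)_{ik}}{a_i},\qquad r_e=\mathbf e_j-\mathbf e_k,\qquad M_e=M_{ij}-M_{ik}.
$$
For a spanning tree $\tau$, let $c_\tau=\prod_{e\in\tau}c_e$, and let $\beta^\tau\in\mathbb R^d$ solve $\langle r_e,\beta^\tau\rangle=M_e$ for $e\in\tau$.

**Proposition 3.** *For positive $a,b$ and finite $\lambda>0$,*
$$
\nabla_b\mathrm S_\lambda(a,b)=\frac{\sum_\tau c_\tau\beta^\tau}{\sum_\tau c_\tau}.
$$
*Consequently, for all $\lambda\in(0,\infty]$, $\mathrm S_\lambda$ is $n$-Lipschitz in each argument for the norm $\|\cdot\|_1$.*

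**Theorem 4 (Uniform embedding).** *A single embedding of $\Delta_n$ encodes, with constant $(Cn)^{4n}$, all the losses $\mathrm S_\lambda$ with $0<\lambda\le\infty$ and $\widetilde{\mathrm S}_\lambda$ with $\lambda\ge1$, for all cost matrices.*

*Sketch of the proof.* We write the Fourier transform of the gradient as an integral over the dual potentials. The Jacobian cancels the denominator in Prop. 3. Shifting the potentials in a suitable imaginary direction then gives an envelope of the same type as in the polyhedral case. ∎

## 5 Learning with the Wasserstein Loss

**Problem Setting.** We observe $\ell$ independent pairs $(x_i,y_i)$ with law $\rho$ on $\mathcal X\times\mathcal Y$. The risk of $f:\mathcal X\to\mathcal Y$ is $\mathcal E(f)=\mathbb E\,\mathcal S(f(x),y)$, and $\mathcal E^*$ is its infimum.

Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal F$. The estimator of [3, 12] is a measurable selection
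$$
\hat f(x)\in\operatorname*{argmin}_{z\in\mathcal Y}\sum_{i=1}^\ell\alpha_i(x)\,\mathcal S(z,y_i),\qquad \alpha(x)=(K+\gamma\ell I)^{-1}K_x, \tag{2}
$$
where $K_{ij}=k(x_i,x_j)$ and $(K_x)_i=k(x,x_i)$.

**Universal Consistency.** Theorem 4 of [3] gives the conclusion below for every SELF loss on a compact output space. By Thm. 2, it applies to $\mathrm W$.

**Corollary 5.** *Let $\mathcal X$ be compact, $k$ continuous and universal, and $\gamma=\ell^{-1/4}$. For $\mathcal S=\mathrm W$ and every $\rho$ on $\mathcal X\times\Delta_n$, we have $\mathcal E(\hat f)\to\mathcal E^*$ almost surely.*

**Learning Rates.** As in [3, 12], we impose a source condition on the conditional mean embedding:
$$
g^*(x)=\mathbb E[\phi(y)\mid x]\quad\text{satisfies}\quad\|g^*\|_{\mathcal H\otimes\mathcal F}\le2. \tag{3}
$$
For example, (3) holds for every $\phi$ if $\rho(dy|x)=q(x,y)\nu(dy)$ with $\int\|q(\cdot,y)\|_{\mathcal F}\,d\nu\le2$. Define
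$$
\mathcal R_\ell(\mathcal S,\phi)=\sup_{\mathcal X,k}\ \inf_{f_\ell}\ \sup_{\rho\text{ satisfying (3)}}\big(\mathbb E\,\mathcal E(f_\ell)-\mathcal E^*\big),\qquad
\mathcal R_\ell(\mathcal S)=\inf_\phi\mathcal R_\ell(\mathcal S,\phi),
$$
where $f_\ell$ ranges over all estimators. Thus $\mathcal R_\ell(\mathcal S)$ is the minimax risk under the most favorable output embedding.

**Theorem 6 (Learning rates).**

1. *For every cost matrix there are an embedding and a choice of $\gamma$ such that, under (3), the estimator (2) with $\mathcal S=\mathrm W$ satisfies*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E^*\le(Cn)^{n/2}\,\ell^{-1/4}.$$
*With the embedding of Thm. 4, the bound $(Cn)^{2n}\ell^{-1/4}$ holds for all the losses listed there.*
2. *For the polygon cost with even $n\ge6$,*
$$\mathcal R_\ell(\mathrm W)\ge(cn)^{n/2}\,\ell^{-1/4}\quad\text{if }\ell\ge n^{2n},\qquad \mathcal R_\ell(\mathrm W)\ge n^{-C}\quad\text{if }\ell\le \mathrm e^n.$$
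3. *For the pixel cost, large $n$ and $\ell\ge n^{2n}$, we have $\mathcal R_\ell(\mathrm W)\ge n^{cn}\ell^{-1/4}$.*

**Remark 1.** Condition (3) refers here to our embeddings, rather than to the Sobolev embedding of [12]. The estimator never has to compute them.

## 6 Learning Distributions without Bins

A compact geodesic space is a *tree* if it contains no simple closed curve.

**Theorem 7 (Dichotomy).** *Let $X$ be a compact geodesic space of diameter one, and let $\mathcal Y=\mathcal P(X)$.*

1. *If $X$ is a tree, then $\Gamma(\mathrm W_1)\le5$ and $c\,\ell^{-1/4}\le\mathcal R_\ell(\mathrm W_1)\le C\ell^{-1/4}$.*
2. *Otherwise $\mathrm W_1$ is not SELF, and $\mathcal R_\ell(\mathrm W_1)\ge c_X(\log\ell)^{-5/2}$ for $\ell\ge3$.*

**Theorem 8 (Quadratic cost).** *The loss $\mathrm W_2^2$ on $\mathcal P([0,1]^D)$ is SELF if and only if $D=1$. For $D\ge2$ and large $\ell$, with constants depending on $D$,*
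$$
(\log\ell)^{-C}\le\mathcal R_\ell(\mathrm W_2^2)\le C\Big(\frac{\log\log\ell}{\log\ell}\Big)^{1/D}.
$$

We close with a comparison with earlier work. Frogner et al. [8] bound the generalization error of empirical risk minimization within a fixed hypothesis class, whereas we compare with the Bayes risk. Godard [9] showed that transportation norms embed isometrically in $L^1$ exactly over subsets of trees. Naor and Schechtman [13] ruled out bi-Lipschitz embeddings in $L^1$ over the plane. These results do not decide the SELF property, which allows two different feature maps.

Our upper bound for $\mathrm W$ is related to the logarithmic growth of Lebesgue constants of polyhedra (see [10]). Our lower bounds tensorize the Hilbert matrix argument for triangular truncation [11]. Writing a weighted least squares solution as an average of basic solutions, as in Prop. 3, goes back to Jacobi and Kirchhoff (see [1]).

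## 7 Discussion

Kernel structured prediction on histograms does not need entropic smoothing for its statistical guarantees. The cost of using the exact loss depends on the geometry of the ground space: it is independent of the number of bins for tree metrics, and can be factorial in the plane.

We have not determined the best exponent in Thm. 4 or the exact powers of the logarithms in Sec. 6. We also make no claim about the complexity of solving (2), which can be nonconvex when some weights are negative.

# Supplementary Material

## A Proof of the upper bound in Theorem 2

Identify $\Delta_n$ with $\Omega=\{b\in\mathbb R_+^d:\sum_jb_j\le1\}$. Frequencies and potentials in $\mathbb R^d$ are given an $n$-th coordinate equal to zero. For $w:\mathbb R^d\to(0,\infty)$, let
$$I(w)=\int w(\xi)\,(1+\|\xi\|_\infty)^{-1/2}\,d\xi.$$

For a spanning tree $\sigma$ on $\{1,\dots,n\}$, put $w_\sigma(\xi)=\prod_{\{j,k\}\in\sigma}(1+|\xi_j-\xi_k|)^{-1}$. The $d$ differences form a coordinate system with Jacobian $\pm1$, and each has modulus at most $2\|\xi\|_\infty$. Hence
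$$
I(w_\sigma)\le\sqrt2\,\Big(\int_{\mathbb R}(1+|s|)^{-1-1/(2d)}ds\Big)^d=\sqrt2\,(4d)^d. \tag{4}
$$

**Lemma 9.** *Fix $\eta\in[0,n]^d$ and $w$ with $I(w)<\infty$. One embedding encodes, with constant $C^n(1+I(w))$, every continuous loss $\mathcal S:\Delta_n^2\to[0,1]$ that is Lipschitz in $b$ and satisfies*
$$
|G_j(a,\xi)|\le w(\xi),\qquad G_j(a,\xi):=\int_\Omega\partial_{b_j}\mathcal S(a,b)\,\mathrm e^{-\langle\eta+\mathrm i\xi,b\rangle}db, \tag{5}
$$
*for all $j,\xi$ and all positive $a$.*

*Proof.* By the divergence theorem, $G_j(a,\xi)$ depends continuously on $\mathcal S(a,\cdot)$ in the uniform norm. Thus it is continuous in $a$, and (5) holds for all $a$. For the same reason, (5) passes to Lipschitz uniform limits of losses.

Let $Z$ be uniform on $[0,1/d]^d\subset\Omega$, and set $b_t=(1-t)b+tZ$. Integrating along segments and applying Parseval's identity for each $t>0$ gives
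$$
\begin{aligned}
\mathcal S(a,b)-\mathbb E\,\mathcal S(a,Z)&=\int_0^1\mathbb E\langle\nabla_b\mathcal S(a,b_t),b-Z\rangle\,dt\\
&=(2\pi)^{-d}\sum_j\int_0^1\!\!\int G_j(a,\xi)\,K_j(b;t,\xi)\,d\xi\,dt,
\end{aligned}
$$
where $K_j=\mathbb E[(b_j-Z_j)\mathrm e^{\langle\eta+\mathrm i\xi,b_t\rangle}]$. Integration by parts in the coordinate of $Z$ with the largest frequency yields
$$
|K_j|\le \mathrm e^n\min\Big\{1,\frac{3d}{t\|\xi\|_\infty}\Big\}\le \mathrm e^n\sqrt{6d}\;q(t,\xi),\qquad q:=t^{-1/2}(1+\|\xi\|_\infty)^{-1/2}.
$$

The measure $d\nu=wq\,dt\,d\xi$ has mass $2I(w)$. In the real Hilbert space $\mathbb R\oplus L^2(\nu;\mathbb C^d)$, define
$$
\psi(a)=\Big(\mathbb E\,\mathcal S(a,Z),\ \big((2\pi)^{-d}G_j/w\big)_j\Big),\qquad \phi(b)=\Big(1,\ \big(\overline{K_j}/q\big)_j\Big).
$$
Their inner product is $\mathcal S(a,b)$, and both squared norms are at most $C^n(1+I(w))$. Both maps are continuous by dominated convergence, and $\phi$ does not depend on $\mathcal S$. Rescaling completes the proof. ∎

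**The cells of $\mathrm W$.** Suppose first that $M$ has nonzero alternating sum on every cycle of the complete bipartite graph $K_{n,n}$. Normalize the dual variables by $\beta_n=0$. At each vertex of the dual polyhedron $\{\alpha_i+\beta_j\le M_{ij}\}$, the tight constraints then form a spanning tree $\tau$ of $K_{n,n}$.

These trees are the maximal cells of a regular triangulation of $\Delta_n\times\Delta_n$. Every such triangulation has $\binom{2n-2}{n-1}\le4^n$ maximal cells [6, Sec. 6.2]. Since every column has a tight constraint, $|\beta_j|\le1$ at each vertex.

Fix a positive $a$, and let $P_\tau$ be the set of $b$ for which some $T\in\Pi(a,b)$ is supported on $\tau$. By complementary slackness, these polytopes cover $\Omega$, and $\nabla_b\mathrm W=\beta$ in the interior of $P_\tau$. Their interiors are disjoint because $\beta$ determines the dual vertex.

Let $J_i$ be the set of neighbors of row $i$ in $\tau$. For any choice of $j_i\in J_i$, the pairs $\{j_i,k\}$ with $k\in J_i\setminus\{j_i\}$ form a spanning tree on the columns. Therefore $P_\tau$ is the image, under an affine map with Jacobian $\pm1$, of the product of the simplices $\{(T_{ij})_{j\in J_i}\ge0:\sum_jT_{ij}=a_i\}$.

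**The envelope.** Take $\eta_j=j$ for $j<n$, and let $\zeta=\eta+\mathrm i\xi$. The Hermite–Genocchi formula for divided differences gives
$$
\int_{P_\tau}\mathrm e^{-\langle\zeta,b\rangle}db=\prod_{i=1}^n\ \sum_{j\in J_i}\frac{\mathrm e^{-a_i\zeta_j}}{\prod_{k\in J_i\setminus\{j\}}(\zeta_k-\zeta_j)}.
$$
Since $\sum_i(|J_i|-1)=d$, expanding the product gives at most $2^d$ terms. Since $|\zeta_k-\zeta_j|\ge(1+|\xi_k-\xi_j|)/2$, each term has modulus at most $2^dw_\sigma(\xi)$ for a tree $\sigma$ independent of $a$.

Thus (5) holds with $w$ a sum of at most $16^n$ functions $w_\sigma$. By (4) and Lemma 9, $\Gamma(\mathrm W)\le(Cn)^n$.

For general $M$, choose generic matrices converging to $M$. Only finitely many envelopes $w$ can occur, so a subsequence shares one of them, and (5) passes to the limit. ∎

## B Proofs on differential properties

**Proof of Proposition 3.** Fix a positive $a$. For $u\in\mathbb R^d$, set
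$$
p_{ij}(u)=\frac{\mathrm e^{u_j-\lambda M_{ij}}}{\sum_k\mathrm e^{u_k-\lambda M_{ik}}},\qquad b_j(u)=\sum_ia_ip_{ij}(u).
$$
By Sinkhorn's scaling theorem, $u\mapsto b(u)$ is a bijection onto the interior of $\Omega$, and $(T_\lambda)_{ij}=a_ip_{ij}$. In particular $c_e=a_ip_{ij}p_{ik}$. Differentiation gives
$$
H(u):=Db(u)=\sum_ec_e\,r_er_e^\top,\qquad H\,\nabla_b\mathrm S_\lambda=\sum_ec_eM_e\,r_e.
$$
A set of $d$ vectors $r_e$ has determinant $\pm1$ if its edges form a spanning tree, and zero otherwise. Cramer's rule and the Cauchy–Binet formula therefore yield
$$
\det H=\sum_\tau c_\tau>0,\qquad(\det H)\,\nabla_b\mathrm S_\lambda=\sum_\tau c_\tau\beta^\tau. \tag{6}
$$
Summing along paths of $\tau$ shows that $\|\beta^\tau\|_\infty\le n$. The Lipschitz bound follows by continuity, by transposing $M$, and by letting $\lambda\to\infty$. ∎

**Proof of Theorem 4.** We verify (5) for $\mathrm S_\lambda$ with $\eta=0$. By (6),
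$$
G_j(a,\xi)=\int_{\mathbb R^d}\Phi(u)\,du,\qquad\Phi(u)=\mathrm e^{-\mathrm i\langle\xi,b(u)\rangle}\sum_\tau c_\tau(u)\,\beta_j^\tau.
$$
Order the frequencies as $\xi_{\pi(1)}\le\dots\le\xi_{\pi(n)}$, and set $\theta_{\pi(r)}=(r-\pi^{-1}(n))/n$.

*Step 1. Shifting the contour.* For real $|s|\le1$,
$$
p_{ij}(u-\mathrm is\theta)=\frac{p_{ij}(u)\,\mathrm e^{-\mathrm is\theta_j}}{Z_i},\qquad Z_i=\sum_kp_{ik}(u)\,\mathrm e^{-\mathrm is\theta_k}.
$$
The phases differ by less than one, so $1/2\le|Z_i|^2\le1$. Thus $b(u-\mathrm is\theta)$ is bounded, and $|c_\tau(u-\mathrm is\theta)|\le2^dc_\tau(u)$. A real shift $t\theta$ changes each $p_{ij}$ by a factor of at most $\mathrm e^{|t|}$.

It follows that $\Phi(u+z\theta)$ is dominated by a multiple of $\det H(u)$, locally uniformly in the strip $|\operatorname{Im}z|\le1$. This bound is integrable, since $\int\det H=\operatorname{vol}\Omega$. Hence $z\mapsto\int\Phi(u+z\theta)\,du$ is continuous on the strip and holomorphic inside. It is constant on the real line, so
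$$G_j(a,\xi)=\int\Phi(u-\mathrm i\theta)\,du.$$

*Step 2. Decay on the shifted contour.* The vectors $\theta$ and $\xi$ are ordered alike, so
$$
\operatorname{Im}\langle\xi,b(u-\mathrm i\theta)\rangle=-\sum_{e=(i;j,k)}\frac{c_e}{|Z_i|^2}(\xi_j-\xi_k)\sin(\theta_j-\theta_k)\le-\frac1{2n}\sum_ec_e|\xi_j-\xi_k|.
$$
For $1\le r\le d$, put
$$
g_r=\xi_{\pi(r+1)}-\xi_{\pi(r)},\qquad P_{ir}=\sum_{s\le r}p_{i\pi(s)},\qquad B_r=\sum_{s\le r}b_{\pi(s)}=\sum_ia_iP_{ir}.
$$
Let $I_r=\{i:P_{ir}\ge1/2\}$ and $a(I_r)=\sum_{i\in I_r}a_i$. Since $P(1-P)\ge\frac12\min(P,1-P)$,
$$
\sum_ec_e|\xi_j-\xi_k|=\sum_rg_r\sum_ia_iP_{ir}(1-P_{ir})\ge\frac12\sum_rg_r\,|B_r-a(I_r)|.
$$

*Step 3. Integration.* There are $n^n$ possible chains $I_1\subseteq\dots\subseteq I_d$. Change variables from $u$ to $b$, and then to $(B_r)\in[0,1]^d$. This gives
$$
|G_j(a,\xi)|\le n2^d\sum_{\text{chains}}\prod_{r=1}^d\int_0^1\mathrm e^{-g_r|B-a(I_r)|/(4n)}dB\le n^{n+1}\prod_{r=1}^d\frac{32n}{1+g_r}.
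$$
So (5) holds with $w=n^{n+1}(32n)^d\sum_\sigma w_\sigma$, summed over the at most $n!$ Hamiltonian paths on $\{1,\dots,n\}$. This envelope does not depend on $M$ or $\lambda$, and $I(w)\le(Cn)^{4n}$ by (4). The case $\lambda=\infty$ follows by uniform convergence.

*Step 4. The regularized distance.* The envelope theorem gives $\partial_\lambda(\lambda\widetilde{\mathrm S}_\lambda)=\mathrm S_\lambda$. Hence
$$
\widetilde{\mathrm S}_\lambda(a,b)=\frac1\lambda\int_0^\lambda\mathrm S_s(a,b)\,ds-\frac{1+\mathrm{Ent}(a)+\mathrm{Ent}(b)}\lambda. \tag{7}
$$
The average satisfies (5). To encode the last term, append the coordinates $1$ and $\mathrm{Ent}(b)$ to $\phi$ and rescale. ∎

## C Upper bounds on the risk

We use a leave-one-out argument in the style of [15]. Let $(x_i,v_i)_{i=0}^\ell$ be i.i.d., with bounded Hilbert-valued responses. The function $\hat g(x)=\sum_{i\ge1}\alpha_i(x)v_i$ minimizes $\sum_{i\ge1}\|g(x_i)-v_i\|^2+\gamma\ell\|g\|^2$.

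Let $\tilde g$ minimize the same expression with the term $i=0$ added. By the Sherman–Morrison formula,
$$\|\hat g(x_0)-v_0\|\le\Big(1+\frac1{\gamma\ell}\Big)\|\tilde g(x_0)-v_0\|.$$
Exchangeability and the optimality of $\tilde g$ then give, for every fixed $g$,
$$
\mathbb E\|\hat g(x_0)-v_0\|^2\le\Big(1+\frac1{\gamma\ell}\Big)^2\big(\mathbb E\|g(x_0)-v_0\|^2+\gamma\|g\|^2\big).
$$
Assume $\gamma\ell\ge1$. Apply this first to $v_i=g^*(x_i)$ with $g=g^*$, and then to independent random signs with $g=0$. We obtain
$$
\mathbb E\Big\|\sum_i\alpha_i(x)g^*(x_i)-g^*(x)\Big\|^2\le16\gamma,\qquad\mathbb E\|\alpha(x)\|_2^2\le\frac3{\gamma\ell}. \tag{8}
$$

Suppose $\phi$ encodes $\mathcal S$ with constant $\Gamma$. The conditional excess risk at $x$ is at most the oscillation in $z$ of
$$
\Big\langle\psi(z),\sum_i\alpha_i(x)g^*(x_i)-g^*(x)\Big\rangle+\sum_i\alpha_i(x)\Big(\mathcal S(z,y_i)-\mathbb E[\mathcal S(z,y_i)\mid x_i]\Big).
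$$
By (8), the first term has expected oscillation at most $8\Gamma\sqrt\gamma$. The second equals $\langle\psi(z),\sum_i\alpha_i(x)(\phi(y_i)-g^*(x_i))\rangle$, so its expected oscillation is at most $2\Gamma\sqrt{3/(\gamma\ell)}$. Taking $\gamma=\ell^{-1/2}$ gives
$$
\mathcal R_\ell(\mathcal S)\le12\,\Gamma(\mathcal S)\,\ell^{-1/4}. \tag{9}
$$

**Proof of Theorem 6(1).** On histograms the second term has a better bound. Condition on the inputs. By Prop. 3 and Hoeffding's inequality, its increments are sub-Gaussian for the metric $n\|\alpha(x)\|_2\|z-z'\|_1$. This also holds for $\widetilde{\mathrm S}_\lambda$, because the entropies in (7) cancel in centered increments.

Dudley's inequality on $\Delta_n$ bounds the expected oscillation by $Cn^{3/2}\|\alpha(x)\|_2$. For $\gamma=1/(\Gamma\sqrt\ell)$ and $\ell\ge\Gamma^2$, we conclude that
$$
\mathbb E\,\mathcal E(\hat f)-\mathcal E^*\le8\Gamma\sqrt\gamma+\frac{Cn^{3/2}}{\sqrt{\gamma\ell}}\le Cn^{3/2}\sqrt\Gamma\,\ell^{-1/4}.
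$$
For $\ell<\Gamma^2$ the last bound is trivial, since the excess risk is at most $1+\log n$. Now apply Thms. 2 and 4. ∎

## D Lower bounds

### D.1 Perturbations that an embedding barely sees

For integers $m,Q\ge1$, let $t_1,\dots,t_m$ be independent on $\{\pm\frac12,\dots,\pm(Q-\frac12)\}$, with $\mathbb P(t_i=s)=1/(L|s|)$. The normalizing constant satisfies $L\ge2\log Q$. Put $\chi(t)=\prod_i\operatorname{sgn}t_i$.

**Lemma 10.** *There is $c_0\in(0,1]$ with the following property. Let $\Lambda=\max(1,c_0\log Q)^m$. For every map $\Phi$ from $[-2Q,2Q]^m$ to the unit ball of a Hilbert space, some $q\in\{1,\dots,Q\}^m$ satisfies $\|\mathbb E\,\chi(t)\Phi(q+t)\|\le1/\Lambda$.*

*Proof.* The vector in question is $v_q=L^{-m}\sum_t\Phi(q+t)/(t_1\cdots t_m)$. This is a convolution. In each coordinate its Fourier multiplier has modulus
$$\frac4L\,\Big|\sum_{j=1}^Q\frac{\sin((2j-1)\vartheta/2)}{2j-1}\Big|\le \frac CL,$$
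because the Fourier partial sums of the square wave are uniformly bounded. At most $(3Q)^m$ values of $\Phi$ are involved, so Plancherel's theorem gives $\sum_q\|v_q\|^2\le(C/L)^{2m}(3Q)^m$. Average over the $Q^m$ choices of $q$, and note that $\|v_q\|\le1$ always. ∎

**Lemma 11.** *Let $(y,\chi)$ be a random pair with $|\chi|\le1$, $\mathbb E\chi=0$ and $\|\mathbb E\,\chi\phi(y)\|\le1/\Lambda$, where $\Lambda\ge1$. Set*
$$\delta=\tfrac14\min(1,\Lambda^{1/2}\ell^{-1/4}),\qquad R_\pm(z)=\mathbb E[(1\pm\delta\chi)\,\mathcal S(z,y)],\qquad\mathrm{ex}_\pm=R_\pm-\min R_\pm.$$
*Then $\mathcal R_\ell(\mathcal S,\phi)\ge\frac14\inf_z\big(\mathrm{ex}_+(z)+\mathrm{ex}_-(z)\big)$.*

*Proof.* We use Assouad's method [14]. Take $\mathcal X=\mathbb N$ and $k(x,x')=(1+1_{x=x'})/2$. Let $x$ be uniform on $N=\lceil16\ell\delta^2\rceil\le32\ell\delta^2$ points. For $\sigma\in\{\pm1\}^N$, draw the label at $x$ after reweighting the law of $(y,\chi)$ by $1+\sigma_x\delta\chi$.

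On these points $g^*(x)=\mathbb E\phi(y)+\sigma_x\delta\,\mathbb E\chi\phi(y)$. Its squared norm is at most $2+2N\delta^2/\Lambda^2\le4$, so (3) holds.

Flipping one sign $\sigma_x$ changes the law of the sample by at most $8\ell\delta^2/N\le1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. The two expected excess risks at $x$ therefore sum to at least $\frac12\inf(\mathrm{ex}_++\mathrm{ex}_-)$. Average over $x$ and $\sigma$. ∎

**Definition 12.** A *switch of order $m$* for $\mathcal S$ consists of a norm on signed measures of mass zero, an element $\mu\in\mathcal Y$, directions $\omega,\partial_0,\dots,\partial_m$, and a function $\Psi:\{\pm1\}^m\to\mathbb R$, such that:

- The box $\{\mu+s\omega+\sum_ix_i\partial_i:|s|,|x_i|\le1\}$ lies in $\mathcal Y$.
- We have $\mathcal S(z,y)\ge\|z-y\|$ everywhere, with equality when $z,y$ are in the box.
- Whenever $0<|x_i|\le1$ and $|x_0|\le|x_i|$ for all $i\ge1$,
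$$\Big\|\omega+\sum_{i\ge0}x_i\partial_i\Big\|=\Big\|\omega+\sum_{i\ge1}x_i\partial_i\Big\|+x_0\,\Psi(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_m).$$

Its *strength* is $\kappa=|\mathbb E\,\Psi(s)s_1\cdots s_m|$, for uniform signs $s$.

**Lemma 13.** *Suppose $\mathcal S$ has a switch of order $m$ and strength $\kappa$. For every $Q$, with $\Lambda$ as in Lemma 10,*
$$
\Gamma(\mathcal S)\ge\frac{\kappa\Lambda}{8Q},\qquad\mathcal R_\ell(\mathcal S)\ge\frac\kappa{64Q}\min(1,\Lambda^{1/2}\ell^{-1/4}).
$$

*Proof.* Fix $\phi$ and let $\epsilon=1/(2Q)$. For $|s|\le\epsilon/2$, define the following points of the box:
$$
z_s=\mu+\epsilon\sum_{i\ge1}q_i\partial_i+s\partial_0,\qquad y^\pm(t)=z_0\pm\Big(\omega+\epsilon\sum_{i\ge1}t_i\partial_i\Big).
$$
Let $(y,\chi)$ be $(y^+(t),\chi(t))$ or $(y^-(t),0)$, with equal probability. Since $y^+$ depends only on $q+t$, Lemma 10 provides $q$ with $\|\mathbb E\chi\phi(y)\|\le1/\Lambda$.

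By the definition of a switch,
$$\mathcal S(z_s,y^\pm)=\tfrac12\|y^+-y^-\|\mp s\,\Psi(\operatorname{sgn}t).$$
Every $z\in\mathcal Y$ satisfies $\mathcal S(z,y^+)+\mathcal S(z,y^-)\ge\|y^+-y^-\|$. Thus every $z_s$ minimizes $R_0(z)=\mathbb E\,\mathcal S(z,y)$.

Moreover, the values of $\mathbb E\,\chi\,\mathcal S(z_s,y)$ at $s=\pm\epsilon/2$ differ by $\kappa/(4Q)$. If $\phi$ encodes $\mathcal S$ with constant $\Gamma$, this difference is at most $2\Gamma/\Lambda$. This proves the first bound.

Evaluating $R_+$ and $R_-$ at the appropriate endpoints gives $\min R_++\min R_-\le2\min R_0-\delta\kappa/(4Q)$. Since $R_++R_-=2R_0$, we get $\mathrm{ex}_++\mathrm{ex}_-\ge\delta\kappa/(4Q)$ everywhere. Apply Lemma 11. ∎

We fix once and for all an integer $Q_0$ with $c_0\log Q_0\ge\mathrm e$.

### D.2 Proof of the lower bounds in Theorems 2 and 6

**Reduction to flows.** Let $G$ be a connected graph on the bins. Suppose $M_{ij}\ge h\,\mathsf d_G(i,j)$, with equality when $\mathsf d_G(i,j)\le1$. Let $\|a-b\|$ be the minimum cost of a flow from $a$ to $b$, at price $h$ per edge. Then $\mathrm W(a,b)\ge\|a-b\|$.

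Equality holds if $\min_ia_i\ge1/(2n)$ and $\|a-b\|_1\le1/n$. Indeed, an optimal flow splits into simple paths of total mass at most $1/(2n)$. Its outflow at $i$ is therefore at most $a_i$, and adding diagonal entries turns it into a coupling.

Take $\mu$ uniform and $\epsilon_0=1/(4n^2)$. For each edge $e$ of an oriented cycle in $G$, let $\partial_e=\epsilon_0(\delta_{\text{head}}-\delta_{\text{tail}})$. The equality condition then holds for any two points $\mu+\sum_ex_e\partial_e$ with $|x_e|\le1$.

**The polygon.** Let $G$ be the $n$-cycle and $h$ the squared side length. For $n\ge6$ and graph distance $2\le j\le n/2$, the cost divided by $h$ is
$$
\frac{\sin^2(\pi j/n)}{\sin^2(\pi/n)}\ge j+\frac12. \tag{10}
$$
Indeed, the ratio is at least $3$ when $j=2$, and at least $4j^2/\pi^2$ in general. So the reduction applies, and
$$
\Big\|\sum_ex_e\partial_e\Big\|=h\epsilon_0V(x),\qquad V(x):=\min_\theta\sum_e|x_e-\theta|.
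$$
For odd $m$, $V(x_0,\dots,x_m)$ is the sum of the larger half of its arguments minus the sum of the smaller half. Hence, in the range of Def. 12,
$$
V(x_0,\dots,x_m)=V(0,x_1,\dots,x_m)-x_0\,\mathrm{Maj}(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_m). \tag{11}
$$
Flipping one sign changes the majority only when the others are tied. Therefore
$$
|\mathbb E\,\mathrm{Maj}(s)\,s_1\cdots s_m|=2^{1-m}\binom{m-1}{(m-1)/2}\ge\frac c{\sqrt m}. \tag{12}
$$
For even $n$, this gives a switch with $\omega=0$, order $n-1$ and strength at least $n^{-C}$.

Apply Lemma 13 with $Q=2^n$, for which $(cn)^n\le\Lambda\le n^n$. This proves both factorial bounds. Taking $Q=Q_0$ proves the bound for $\ell\le\mathrm e^n$.

**The pixel grid.** The reduction applies to the grid graph with $h=1/(4n)$, since $\|v\|_2^2\ge\|v\|_1$ for integer vectors.

This graph has an induced cycle of length $2K\ge cn$. To construct it, snake through an even number of alternate rows while avoiding the first two columns. Then extend the first and last rows to the first column and join them along it.

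Number the edges of this cycle $1,\dots,2K$. Put $s_e=1$ if $e$ is odd or $e=2K$, and $s_e=-1$ otherwise, so that $\sum_es_e=2$. Let $\omega=\sum_{e\text{ even}}s_e\partial_e$. We claim that, for $|x_e|\le1$,
$$
\Big\|\omega+\sum_{e\text{ odd}}x_e\partial_e\Big\|=h\epsilon_0\Big(K+\sum_{e\text{ odd}}x_e-2\min_{e\text{ odd}}x_e\Big).
$$
Subtracting the circulation $\min x_e$ gives the upper bound.

For the lower bound, use the potential on the cycle with increments $s_e$, except for an increment $-1$ on one minimizing edge. Its values lie in an interval of length three, and their parity follows the checkerboard coloring. It differs by one between adjacent vertices, because the cycle is induced, and by at most two between vertices at distance two. It is therefore 1-Lipschitz for $\mathsf d_G$, and duality proves the claim.

The odd edges thus form a switch of order $m=K-1$, with $\Psi=h\epsilon_0(1-2\cdot1_{\{\text{all signs positive}\}})$. Its strength is $h\epsilon_02^{1-m}$. Lemma 13 with $Q=2^n$ gives both bounds for the pixel cost. ∎

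## E Proofs in Section 6

### E.1 Proof of Theorem 7

**Trees.** On a finite tree, $\mathrm W_1(a,b)$ is the sum over edges of the edge length times the absolute difference of the masses beyond the edge [7]. As in Example 1, this is a squared Hilbert distance.

Every finite subset of $X$ spans a finite tree. By continuity and Schoenberg's theorem, $\mathrm W_1(a,b)=\|\Phi(a)-\Phi(b)\|^2$ on all of $\mathcal P(X)$, for a continuous $\Phi$. After a translation, $\|\Phi\|\le1$. Then (1) gives $\Gamma(\mathrm W_1)\le\sqrt{18}$, and (9) gives the upper rate.

For the lower rate, take $p,q$ at distance one. The choices $\mu=(\delta_p+\delta_q)/2$, $\omega=0$ and $\partial_0=\partial_1=(\delta_p-\delta_q)/4$ give a switch of order one and strength $1/4$. Apply Lemma 13 with $Q=1$.

**Other spaces.** We reproduce the formula for the cycle inside any $X$ containing a simple closed curve.

*Step 1. A segment and a return path.* Choose distinct points $p,q$ on the curve. Let $\sigma$ be a unit speed geodesic from $p$ to $q$, with midpoint $o=\sigma(0)$. One of the two arcs of the curve between $p$ and $q$, say $J$, misses $o$. Set $r=\mathsf d(o,J)/100$.

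Consider the path that starts at $v_0=\sigma(10r)$, follows $\sigma$ to $q$, follows $J$ to $p$, and follows $\sigma$ to $o$. While $\mathsf d(v_i,o)>r$, let $v_{i+1}$ be the last point of this path within distance $r$ of $v_i$. Consecutive points are at distance exactly $r$, and all other pairs are farther apart. By compactness, the process stops.

Discard the last point if necessary, so that the final index is even, say $2K$. Then $v_{2K}=\sigma(-s)$ for some $0\le s\le2r$. No retained point lies in the interior of the segment $I=\sigma([-s,10r])$, because the path meets that interior only after $v_{2K}$.

*Step 2. Closing the loop.* For odd $m$, divide $I$ into $m+1$ equal parts by points $w_0=v_{2K},\dots,w_{m+1}=v_0$. Let $\mu$ be uniform on all the points $v_i,w_i$, and put $\epsilon_0=1/(2(2K+m+1))$. Define
$$
\omega=\epsilon_0\sum_{i=1}^{2K}(-1)^{i-1}(\delta_{v_i}-\delta_{v_{i-1}}),\qquad\partial_i=\epsilon_0(\delta_{w_{i+1}}-\delta_{w_i}).
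$$
The corresponding box lies in $\mathcal P(X)$. We claim that, in the Kantorovich–Rubinstein norm and for $|x_i|\le1$,
$$
\Big\|\omega+\sum_{i=0}^mx_i\partial_i\Big\|=\epsilon_0\Big(2Kr+\frac{|I|}{m+1}V(x)\Big). \tag{13}
$$
For the upper bound, route the mass around the loop and subtract a circulation equal to a median $\theta\in[-1,1]$ of the $x_i$. The cost on the return path does not change, since $|1-\theta|+|1+\theta|=2$.

For the lower bound, set $f(v_i)=r$ for odd $i$ and $f(v_i)=0$ for even $i$. Along $I$, give $f$ slope $+1$ on the parts corresponding to the larger half of the $x_i$, and slope $-1$ on the others. Integrating $f$ gives the right side of (13).

It remains to check that $f$ is 1-Lipschitz. This is clear among the $v_i$ and among the $w_j$. If $v_i$ lies on $\sigma$, an endpoint of $I$ lies between $v_i$ and $w_j$ on this geodesic, and the two Lipschitz bounds add. Otherwise $v_i\in J$, so $\mathsf d(v_i,w_j)\ge90r$, while $|f(v_i)-f(w_j)|\le7r$. This proves (13).

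*Step 3. Conclusion.* By (11)–(13), there are switches of every odd order $m$ with strength at least $c_Xm^{-5/2}$. Apply Lemma 13 with $Q=Q_0$, so that $\Lambda\ge\mathrm e^m$. Letting $m\to\infty$ gives $\Gamma(\mathrm W_1)=\infty$. Taking the least odd $m\ge\log\ell$ gives the bound on the risk. ∎

### E.2 Proof of Theorem 8

For $D=1$, $\mathrm W_2^2$ is the squared $L^2$ distance between quantile functions, so (1) applies. For $D\ge2$, the logarithmic lower bound together with (9) shows that the loss is not SELF. Constants below may depend on $D$.

**Upper bound.** A partition of unity on a grid of $n$ points defines a continuous map $P:\mathcal P([0,1]^D)\to\Delta_n$ that moves mass by at most $Cn^{-1/D}$. Applying $P$ to either argument changes the loss by at most $Cn^{-1/D}$.

Use the embedding $\phi\circ P$ and learn from the labels $Py_i$. By Thm. 6(1),
$$\mathcal R_\ell(\mathrm W_2^2)\le Cn^{-1/D}+(Cn)^{n/2}\ell^{-1/4}.$$
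Take $n$ to be a small constant multiple of $\log\ell/\log\log\ell$.

**Lower bound.** Predictions may now leave the bins, so we add an anchor that keeps them nearby.

*Step 1. The labels.* Center the cube at the origin and place the polygon in the first two coordinates. Let $n$ be the least odd integer exceeding $\max(6,\log\ell)$. Use the notation of Sec. D.2, with $m=n$, $Q=Q_0$ and $\epsilon=1/(2Q_0)$. Given $\phi$, set
$$z_0=\mu+\epsilon\sum_eq_e\partial_e,\qquad y(t)=z_0+\epsilon\sum_et_e\partial_e,$$
where $q$ is supplied by Lemma 10.

Let $(y,\chi)$ equal $(y(t),\chi(t))$ with probability $p\le1/2$, and $(z_0,0)$ otherwise. Lemma 11 applies with $\delta=1/4$. It suffices to choose $p$ so that $\mathrm{ex}_+(z)+\mathrm{ex}_-(z)\ge n^{-C}$ for every $z$.

We have $R_\pm(z_0)\le Cp$ and $R_\pm(z)\ge\frac12\mathrm W_2^2(z,z_0)$. Thus either $\mathrm{ex}_+(z)\ge p$, or $\mathrm W_2(z,z_0)\le C\sqrt p$. Assume the latter.

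*Step 2. Rotating the prediction.* For a plan $\pi$, define $A(\pi)=\int(u_1v_2-u_2v_1)\,d\pi(u,v)$. For each label $y$, choose an optimal plan $\pi_y$ from $z$ to $y$.

Rotate $z$ through an angle $s$ and project onto the cube. Projection does not increase distances to the labels, so the change in $\mathrm W_2^2(z,y)$ is at most $-2sA(\pi_y)+Cs^2$. Optimizing over $s$ gives $\mathrm{ex}_\pm(z)\ge c\,(\mathbb E[(1\pm\delta\chi)A(\pi_y)])^2$. Consequently,
$$
\mathrm{ex}_+(z)+\mathrm{ex}_-(z)\ge c\,p^2\big(\mathbb E_t[\chi(t)A(\pi_{y(t)})]\big)^2. \tag{14}
$$

*Step 3. The rotation detects the median.* Glue an optimal plan from $z_0$ to $z$ with $\pi_{y(t)}$. The resulting plan $T$ from $z_0$ to $y(t)$ is optimal up to $C\sqrt p$, and $|A(T)-A(\pi_{y(t)})|\le C\sqrt p$.

Routing $T$ along shortest arcs of the cycle gives net flows $\epsilon\epsilon_0(t_e-\theta)$ for some $\theta$. Let $F$ be the mass that $T$ moves over graph distance at least two. By (10), the cost of $T$ is at least
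$$h\epsilon\epsilon_0\sum_e|t_e-\theta|+hF/2,$$
while the optimal cost is $h\epsilon\epsilon_0V(t)$. Since $n$ is odd, $\sum_e|t_e-\theta|\ge V(t)+|\theta-\operatorname{med}t|$. It follows that $F+|\theta-\operatorname{med}t|\le n^C\sqrt p$, and hence
$$
A(\pi_{y(t)})=\tfrac14\sin(2\pi/n)\,\epsilon\epsilon_0\sum_e(t_e-\operatorname{med}t)+O(n^C\sqrt p). \tag{15}
$$

*Step 4. The correlation.* We have $\mathbb E[\chi(t)t_e]=0$ for every $e$, and
$$\operatorname{med}t=\frac12\int_{-Q}^{Q}\mathrm{Maj}\big((\operatorname{sgn}(t_e-u))_e\big)\,du.$$
Condition on the values $|t_e|$. If $|u|>\min_e|t_e|$, the integrand does not depend on one of the signs, so it is uncorrelated with $\chi(t)$. If $|u|<\min_e|t_e|$, it is the majority of the signs.

By (12) and $\min_e|t_e|\ge1/2$, we get $|\mathbb E[\chi(t)\operatorname{med}t]|\ge c/\sqrt n$. Choose $p=n^{-C'}$ with $C'$ large enough that the error in (15) is negligible. Then (14) gives the required bound $n^{-C}$. ∎
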